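# TWO CLOUDS ARE ENOUGH: IDENTIFYING THE OPERATOR AND THE REGULARIZER FROM RANDOM RE-SOLVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Running a variational solver on noisy copies of a measurement produces a distribution of reconstructions, called a cloud. A recent theorem recovers the curvature of the regularizer at one point from the first-order covariance of a cloud, provided that the forward operator and the noise level are given. We remove this proviso. For every operator of rank at least two and a generic regularizer, two clouds determine the noise-weighted Gram matrix of the operator up to a scalar. They also determine the regularizer on almost all reconstructions, up to an explicit ambiguity that no number of clouds can resolve. The operator, its null space, the covariance of the Gaussian noise and both measurements are unknown. The noise need not be small, and the regularizer may be nonconvex and needs to be smooth only near one point. The number two is optimal in every dimension. We also characterize what first-order covariances alone determine locally, and we give explicit identification conditions for Fields of Experts and for nonsmooth regularizers under injective operators.

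## 1 INTRODUCTION

A variational solver reconstructs an image by balancing a least-squares data fit against a regularizer, which is now often learned. An observer who sees only reconstructions may want to know which regularizer produced them. One source of evidence is the scatter of the reconstructions over repeated noisy acquisitions.

Anonymous (2026, Theorem 1) made this evidence precise; see also Eliasof et al. (2026). Given the operator $A$ and the level $\sigma$ of white noise, the first-order covariance $C=\sigma^2JJ^\top$ of the reconstructions yields the Jacobian of the solver as $J=\sigma^{-1}CA^\top((ACA^\top)^{1/2})^+$. It therefore yields the action of the Hessian of the regularizer on $\operatorname{Range}(J)$.

The formula needs $A$ and $\sigma$, and an observer of reconstructions has neither. The obstacle is real: by Proposition 2 of the same paper, every operator of the same rank that is injective on $\operatorname{Range}(C)$ explains $C$ with a suitable regularizer. We therefore ask:

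*Can reconstructions alone separate an unknown regularizer from an unknown operator, and how many clouds does this take?*

Two established tools address parts of this question. Optimal transport recovers an objective from one distribution of its minimizers, but it needs the law of the random linear term (Chernozhukov et al., 2021). Here that law depends on the unknown operator. Likelihood ratios recover Gaussian latent variables from distributions with shifted means, but the standard argument uses one shift for each latent dimension (Khemakhem et al., 2020). For an image, that means thousands of clouds.

**Our approach.** The log-likelihood ratio of two clouds is one directional derivative of the objective. Along a line in that direction, a competing explanation is thus fixed by finitely many numbers, although its regularizer is an arbitrary function. The density of either cloud imposes an identity at every point of the line. We prove that the Taylor coefficients of this identity impose more independent conditions than the competitor has parameters. This identifies the law of the random linear term up to translation and scale, and optimal transport then recovers the regularizer globally.

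**Main contributions.**

- We prove that two clouds generically identify the operator and the regularizer, up to an unavoidable ambiguity, and that one cloud does not (Section 4). Operators with a null space are included.
- For every locally $C^3$ regularizer, we describe all local explanations of the first-order covariances by linear equations and a positivity constraint (Section 5.1).
- For injective operators, we replace genericity by checkable conditions for Fields of Experts, and by a growth condition for nonsmooth regularizers (Sections 5.2 and 5.3).

## 2 RELATED WORK

**Recovering an objective from its minimizers.** The first-order covariance of a penalized estimator is due to Fessler (1996). Proximal maps are subgradient selections of convex potentials (Moreau, 1965; Gribonval & Nikolova, 2020), and gradients of convex potentials are determined by their input and output laws (Brenier, 1991; McCann, 1995). Chernozhukov et al. (2021) use this uniqueness to identify utilities under a specified law of tastes. Our Lemma 8 adapts their argument. The new step is to identify the input law itself.

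**Identification from several distributions.** The likelihood-ratio step in Theorem 4 is that of Khemakhem et al. (2020), and Xi & Bloem-Reddy (2023) study the indeterminacies that such arguments leave. Fewer distributions can suffice under additional structure, such as acyclicity (Montagna & Locatello, 2026). Guan et al. (2025) identify a potential and a scalar diffusivity from the marginals of a diffusion. In our setting, the structure comes from minimization, and the unknowns include a whole covariance matrix and its null space.

**Algebraic tools.** Comparing the number of equations with the dimension of a family of competitors is a standard route to generic identifiability (Sontag, 2002; Alberti et al., 2026). Our work lies in reducing an infinite-dimensional family to a finite-dimensional one and in proving the required independence. The splitting criterion of Theorem 4 uses the idea behind the center of a form (Harrison, 1975).

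## 3 THE BLIND IDENTIFICATION PROBLEM

We first describe the observations and then the ambiguity that they must leave.

### 3.1 Re-solves Minimize a Randomly Tilted Objective

**Notations.** We write $|\cdot|$ for the Euclidean norm, $(\cdot)^+$ for the pseudoinverse, $D$ for the Jacobian, and $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Let $A\in\mathbb R^{m\times n}$ have rank $r$. Let $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a regularizer that is not identically infinite, with the regularization parameter absorbed into it. The solver returns

$$\hat x(b)\in\arg\min_x\ \tfrac12|Ax-b|^2+R(x).$$

The noise is $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Put

$$\Phi(x)=\tfrac12|Ax|^2+R(x),\qquad V=\operatorname{Range}(A^\top),\qquad Q=A^\top\Sigma A. \tag{1}$$

The set of minimizers depends on $b$ only through $A^\top b$. Accordingly, we take $\hat x(b)=X(A^\top b)$ for a Borel map $X:V\to\mathbb R^n$ with

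$$X(w)\in\arg\min_x\ \Phi(x)-\langle w,x\rangle. \tag{2}$$

A *model* is a tuple $(A,\Sigma,R,X)$. Primes denote a second model on the same image space, which may have a different $m$ and a different rank.

**Clouds.** The *cloud* $\mu_b$ is the law of $\hat x(b+\xi)$, that is, the image of $\mathcal N(A^\top b,Q)$ under $X$. We observe clouds without their measurements. For white noise, $Q=\sigma^2A^\top A$, so $Q$ gives the null space, the right singular subspaces and the ratios of the singular values of $A$.

### 3.2 One Ambiguity Survives Any Number of Clouds

Choose $\alpha>0$, $a\in V$, $c\in\mathbb R$, and any $A',\Sigma'$ with $Q'=\alpha^2Q$. Define $R'$ by $\Phi'=\alpha\Phi+\langle a,\cdot\rangle+c$. Then $X'(\alpha w+a)=X(w)$ defines a solver for the new model, and the two models have the same family of clouds. Values of $R$ at points that the solver never returns can also be raised without effect.

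We therefore call two models *equivalent* if, for some $\alpha>0$, $a\in V$ and $c\in\mathbb R$,

$$\begin{aligned}
Q'&=\alpha^2Q,\\
AX'(\alpha w+a)&=AX(w) &&\text{for almost every }w\in V,\\
\Phi'(x)&=\alpha\Phi(x)+\langle a,x\rangle+c &&\text{for all }x\in\mathcal X:=X(V)\cap X'(V),
\end{aligned} \tag{3}$$

and $\mathcal X$ has full measure for every cloud of either model.

## 4 TWO CLOUDS IDENTIFY THE OPERATOR AND THE REGULARIZER

We use the regularity assumption of Anonymous (2026) at a single reconstruction $x_*=X(w_*)$. This point need not be the reconstruction of either measurement.

**Assumption A1 (Regularity at $x_*$).** *The function $R$ is $C^2$ on a neighborhood of $x_*$, the matrix $G=\nabla^2\Phi(x_*)$ is positive definite, and $X$ is continuous at $w_*$.*

Near $x_*$, the reconstructions then form an $r$-dimensional manifold $\mathcal M$ with tangent space $\mathcal T=G^{-1}V$ at $x_*$ (Lemma 7). In this notation, the earlier theorem recovers $GP_{\mathcal T}$ from the covariance when $Q$ is given. The following theorem recovers both.

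**Theorem 1 (Two clouds identify a generic model).** *Let $2\le r\le n$ and $d=(n+1)(r+1)+2$. Fix $A$, $\Sigma$, measurements with $A^\top b_0\ne A^\top b_1$, and a point $x_*$. Fix also the gradient and Hessian of $R$ at $x_*$, subject to $\nabla\Phi(x_*)\in V$ and $G\succ0$. There is a nonzero polynomial $\Pi$ in the derivatives of $R$ at $x_*$ of orders $3,\dots,d$ with the following property.*

*Take a model with these data that satisfies Assumption A1, with $R$ of class $C^d$ near $x_*$ and $\Pi\neq0$. Take any second model that satisfies Assumption A1 at $x_*$, and any measurements $b_0',b_1'$.*

*(a) If $\mu_{b_j}$ and $\mu'_{b_j'}$ agree on a neighborhood of $x_*$ for $j=0,1$, then for some $\alpha>0$,*

$$Q'=\alpha^2Q,\qquad G'P_{\mathcal T}=\alpha\,GP_{\mathcal T}. \tag{4}$$

*(b) If, in addition, $\mu_{b_0}=\mu'_{b_0'}$ on all of $\mathbb R^n$, then the models are equivalent.*

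Thus an arbitrarily small patch of two clouds replaces the knowledge of the operator and the noise. The whole clouds extend the conclusion from a Hessian at one point to the objective on $\mathcal X$. Genericity excludes a closed null set of Taylor coefficients at one point, and it is required only of the true model. The proof is in Section A.2.

**Separating the regularizer from the data fit.** Call $R$ *subquadratic* if it is bounded below and, for every $\varepsilon>0$, satisfies $R(x)\le\varepsilon|x|^2+C_\varepsilon$ for some constant $C_\varepsilon$. Examples are total variation, the $\ell^0$ penalty and all nonnegative Lipschitz regularizers.

**Corollary 2 (What equivalence determines).** *Consider two equivalent models.*

*(a) If both noises are white, then $A'^\top A'=\beta A^\top A$ for some $\beta>0$, and on $\mathcal X$,*

$$R'(x)=\alpha R(x)+\tfrac{\alpha-\beta}{2}|Ax|^2+\langle a,x\rangle+c.$$

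*(b) If both regularizers are subquadratic, then, for arbitrary noise covariances, $A'^\top A'=\alpha A^\top A$ and $R'=\alpha R+\langle a,\cdot\rangle+c$ on $\mathcal X$.*

*Under both hypotheses, $A^\top A/\sigma^2$ is determined exactly, and $R/\sigma^2$ is determined on $\mathcal X$ up to an affine function of $Ax$.*

**The second cloud is necessary.** One cloud can be explained by every operator with the correct null space.

**Proposition 3 (One cloud does not suffice).** *Let $\Phi$ be smooth and strongly convex, and fix $b_0$. For every $A'$ with $\operatorname{Null}(A')=\operatorname{Null}(A)$ and every $\Sigma'\succ0$, there is a smooth $R'$ whose solver satisfies Assumption A1 at all its reconstructions and has the cloud $\mu_{b_0}$ at $b_0'=0$.*

Every Taylor polynomial allowed in Theorem 1 belongs to such a $\Phi$, as one sees by cutting off its terms of order at least three outside a small ball. Hence no choice of $\Pi$ makes the theorem true for one cloud.

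## 5 EXPLICIT CONDITIONS IDENTIFY GIVEN REGULARIZERS

A particular architecture could lie in the exceptional set of Theorem 1, so we also treat given regularizers. We ask three questions. **(Q1)** What do first-order covariances determine, without genericity? **(Q2)** Do two clouds identify a standard learned prior? **(Q3)** Can smoothness be dropped altogether?

### 5.1 Covariances Reduce Identification to a Linear System (Q1)

Write $G(x)=\nabla^2\Phi(x)$. The *response field* assigns to each $x\in\mathcal M$ its first-order covariance $C(x)=G(x)^{-1}QG(x)^{-1}$. A *factor* of $Q$ is a matrix $B\in\mathbb R^{r\times n}$ with $B^\top B=Q$. For a fixed factor, define

$$f(z)=X(w_*+B^\top z),\qquad z\in\mathbb R^r, \tag{5}$$

and the convex cone

$$\mathcal K=\{B'\in\mathbb R^{r\times n}:\ B'Df(z)\text{ is symmetric positive definite for all }z\text{ near }0\}. \tag{6}$$

We say that $\Phi$ *splits* if $\mathbb R^n$ is a direct sum of two nonzero subspaces such that $\Phi(x_*+u_1+u_2)=\Phi_1(u_1)+\Phi_2(u_2)$ for small $u_1,u_2$ in these subspaces.

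**Theorem 4 (All explanations of a response field).** *Let two models satisfy Assumption A1 at $x_*$, and let $A^\top b_0,\dots,A^\top b_r$ be affinely independent. The following are equivalent.*

*(i) The manifolds and their response fields agree near $x_*$.*

*(ii) For some $b_0',\dots,b_r'$, the clouds $\mu_{b_j}$ and $\mu'_{b_j'}$ agree near $x_*$ for every $j$.*

*(iii) Some factor $B'$ of $Q'$ gives $f'=f$ near $0$.*

*In that case,*

$$B'\in\mathcal K,\qquad Q'=B'^\top B',\qquad G'(f(z))\,Df(z)=B'^\top. \tag{7}$$

*If $R$ is $C^3$ near $x_*$, every element of $\mathcal K$ arises from such a second model. If $A$ is injective, $\mathcal K$ is a single ray exactly when $\Phi$ does not split. For any rank $r\ge2$, it is a single ray under the hypotheses of Theorem 1.*

This gives a blind counterpart of the formula for $J$ in Section 1. The metric $C^+$ on $\mathcal M$ is flat, and Euclidean coordinates for it, centered at $x_*$, give $f$ up to an orthogonal change of $z$. The symmetry conditions in (6) are then linear equations for the operator, and (7) returns the curvature. If $r=1<n$, symmetry is automatic and $\mathcal K$ is open, which explains the rank condition in Theorem 1.

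### 5.2 Two Clouds Identify Fields of Experts (Q2)

The Fields of Experts prior (Roth & Black, 2009) has the form

$$R(x)=\sum_{j=1}^N\lambda_j\log\big(1+\langle k_j,x\rangle^2\big),\qquad\lambda_j>0. \tag{8}$$

Call the filters $k_j$ *connected* if they cannot be divided into two nonempty groups whose spans meet only at zero.

**Theorem 5 (An explicit two-cloud condition).** *Let $A$ be injective. Let $R$ be as in (8), with $N\ge3$ connected filters, any three of which are linearly independent. Suppose that $\delta=A^\top(b_1-b_0)$ and the filters together span $\mathbb R^n$, and that $\langle k_j,Q^{-1}\delta\rangle\ne0$ for all $j$.*

*Let this model and an arbitrary second model satisfy Assumption A1 at $x_*$, and let $\mu_{b_j}$ and $\mu'_{b_j'}$ agree near $x_*$ for $j=0,1$. Then, for some $\alpha>0$, $R'-\alpha R$ is a polynomial of degree at most two near $x_*$. If the filters alone span $\mathbb R^n$, conclusions (a) and (b) of Theorem 1 hold.*

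For example, let $n\ge3$ and take $N\ge n+1$ filters, any $n$ of which are independent. The theorem then applies to all positive weights and to every difference $b_1-b_0$ outside $N$ hyperplanes. Its first conclusion also allows zero-mean filters that span only a hyperplane.

### 5.3 A Growth Condition Replaces Smoothness (Q3)

Proposition 3 places no restriction on the growth of the competing regularizer. Under such a restriction, the tails of a single cloud carry the missing information.

**Proposition 6 (Identification from the tails).** *Suppose that two models have injective operators, white noises and subquadratic regularizers. If they have one cloud in common, they are equivalent.*

This requires no convexity, differentiability or genericity. Unlike Theorem 1(a), it uses arbitrarily rare reconstructions.

## 6 CONCLUSION

The operator and the noise level need not be supplied in order to read a regularizer from random re-solves. Generically, two clouds determine the model up to equivalence, and one does not. Our results concern exact laws, Gaussian noise and global minimizers. We have not bounded the number of re-solves needed for estimation, and our explicit two-cloud condition covers only injective operators.

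## APPENDIX OUTLINE

| Statement | Proof |
|---|---|
| Local form of a cloud, and recovery once $Q$ is known | Section A.1 |
| Theorem 1 | Section A.2 |
| Corollary 2 and Propositions 3 and 6 | Section A.3 |
| Theorem 4 | Section A.4 |
| Theorem 5 | Section A.5 |

## A PROOFS AND SUPPORTING RESULTS

We use three results from the literature.

**(F1)** Two gradients of convex functions that push the same absolutely continuous probability measure to the same law agree almost everywhere for that measure (McCann, 1995).

**(F2)** Given two smooth positive probability densities on $\mathbb R^r$, there is a convex function whose gradient is a smooth diffeomorphism of $\mathbb R^r$ that pushes the first to the second (Cordero-Erausquin & Figalli, 2019, Corollary 5).

**(F3)** If a semialgebraic set projects into a semialgebraic set of dimension $p$, with all fibers of dimension at most $q$, then its dimension is at most $p+q$. Projections do not increase dimension. A semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial (van den Dries, 1998, Chapter 4; Bochnak et al., 1998, Section 2.8).

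### A.1 The local and global structure of a cloud

Fix a factor $B$, and define $z_b$ by $A^\top b=w_*+B^\top z_b$. Then $\mu_b$ is the image of $\mathcal N(z_b,I_r)$ under $f$.

**Lemma 7 (Local form of a cloud).** *Under Assumption A1, for every sufficiently small open neighborhood $U$ of $x_*$, the set $f^{-1}(U)$ is open, and $f$ is a $C^1$ diffeomorphism from it onto*

$$\mathcal M=\{x\in U:\nabla\Phi(x)\in V\}.$$

*On this set, $\nabla\Phi(f(z))=w_*+B^\top z$ and $G(f(z))Df(z)=B^\top$. The support of every cloud within $U$ is $\mathcal M$.*

*Proof.* Take a ball $U_0$ around $x_*$ on which $\nabla^2\Phi\succ0$, so that $\nabla\Phi$ is a diffeomorphism of $U_0$ onto its image. Stationarity gives $\nabla\Phi(x_*)=w_*$. By continuity of $X$ at $w_*$, every small $U\subset U_0$ satisfies $X(V\cap\nabla\Phi(U))\subset U_0$.

If $X(w)\in U$, stationarity gives $w=\nabla\Phi(X(w))$. Conversely, let $w=\nabla\Phi(x)\in V$ with $x\in U$. Then $X(w)\in U_0$ has the same gradient as $x$, so $X(w)=x$. Thus $X^{-1}(U)=V\cap\nabla\Phi(U)$, and on this set $X$ is the inverse of $\nabla\Phi$. All the claims follow. ∎

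In particular, if clouds of two such models agree near $x_*$, then $\mathcal M'=\mathcal M$ locally, $r'=r$ and $\mathcal T'=\mathcal T$.

**Densities.** Since $BDf(0)=BG^{-1}B^\top\succ0$, the map $y=B(x-x_*)$ is a chart on $\mathcal M$ near $x_*$. Write $x(y)$ for its inverse, and put

$$F(y)=\Phi(x(y))-\langle A^\top b_0,x(y)\rangle.$$

At $x(y)=f(z)$, the chain rule and $BDx(y)=I$ give $\nabla F(y)=z-z_{b_0}$. Hence $F$ is $C^2$, and

$$F_0:=\nabla^2F(0)=(BG^{-1}B^\top)^{-1},\qquad GP_{\mathcal T}=B^\top F_0BP_{\mathcal T}. \tag{9}$$

With $v=z_{b_1}-z_{b_0}$, the density of $\mu_{b_j}$ in this chart is

$$(2\pi)^{-r/2}\exp\big(-\tfrac12|\nabla F(y)-jv|^2\big)\det\nabla^2F(y),\qquad j=0,1. \tag{10}$$

**Lemma 8 (Recovery once $Q$ is known; cf. Chernozhukov et al., 2021).** *Two models with $Q'=\alpha^2Q$, $\alpha>0$, and with one cloud in common are equivalent. Assumption A1 is not needed.*

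*Proof.* We have $V'=V$. The function $\varphi(w)=\max_x\{\langle w,x\rangle-\Phi(x)\}$ is finite and convex on $V$, and $P_VX(w)$ is a subgradient at $w$. Thus $P_VX=\nabla\varphi$ almost everywhere, and likewise for the second model.

Let the common cloud be $\mu_{b_0}=\mu'_{b_0'}$, and put $a=A'^\top b_0'-\alpha A^\top b_0$. The gradients of the convex functions $\varphi(w)$ and $\alpha^{-1}\varphi'(\alpha w+a)$ push $\mathcal N(A^\top b_0,Q)$ to the same law. By (F1), they agree almost everywhere on $V$. This gives the second line of (3), and also $\varphi'(\alpha w+a)=\alpha\varphi(w)-c$ for a constant $c$.

Let $\varphi^*(x)=\sup_{w\in V}\{\langle w,x\rangle-\varphi(w)\}$. For $x=X(w)$,

$$\Phi(x)=\langle w,x\rangle-\varphi(w)\le\varphi^*(x)\le\Phi(x).$$

So $\Phi=\varphi^*$ on $X(V)$, and similarly $\Phi'=\varphi'^*$ on $X'(V)$. The identity $\varphi'^*=\alpha\varphi^*+\langle a,\cdot\rangle+c$ gives the third line of (3).

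Both ranges are analytic sets, hence universally measurable, and both have full measure for the common cloud. The clouds of one model are mutually absolutely continuous, because the Gaussians on $V$ are. Hence $\mathcal X$ has full measure for all of them. ∎

### A.2 Proof of Theorem 1

Part (b) follows from part (a) and Lemma 8, so we prove (a).

**Coordinates.** Choose the factor $B$ so that $v=|v|e_1$. Since $\mathbb R^n=\mathcal T\oplus\operatorname{Null}(B)$, we can complete $y=B(x-x_*)$ to affine coordinates $(y,\eta)$ with $\eta=0$ on $x_*+\mathcal T$. These coordinates depend only on the fixed data. In them, $G$ is block diagonal, because $G\mathcal T=V$ is orthogonal to $\operatorname{Null}(B)$. The manifold $\mathcal M=\{\partial_\eta\Phi=0\}$ is a graph $\eta=h(y)$ with $h(0)=0$ and $Dh(0)=0$. When $r=n$, we omit $\eta$ and $h$.

By the implicit function theorem, $h$ is $C^{d-1}$. Since $\nabla F(y)=\partial_y\Phi(y,h(y))+\text{const}$, the function $F$ is $C^d$. Its gradient and Hessian at $0$ are fixed. Let $\mathcal J$ be the Euclidean space of the Taylor coefficients at $0$ of $F$ of orders $3,\dots,d$ and of $h$ of orders $2,\dots,d-1$. We call its elements *jets*.

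Implicit differentiation inverts only the fixed block $G_{\eta\eta}$. The jet is therefore a polynomial function of the derivatives of $R$ of orders $3,\dots,d$. This function is onto $\mathcal J$, as the choice

$$\Phi=\langle A^\top b_0,x\rangle+F(y)+\tfrac12(\eta-h(y))^\top G_{\eta\eta}(\eta-h(y))$$

shows. It thus suffices to find a nonzero polynomial on $\mathcal J$ outside whose zero set (a) holds. Its composition with this function is $\Pi$.

**The equations for a competitor.** Suppose that a second model has the same two clouds near $x_*$. Its factor $B'$ is injective on $\mathcal T$, so $B'(x-x_*)=\Lambda(y+E\eta)$, with $\Lambda$ invertible and $E\in\mathbb R^{r\times(n-r)}$. Put

$$\tau(y)=y+Eh(y).$$

The second chart is $y'=\Lambda\tau(y)$, and $D\tau(0)=I$. Equating the likelihood ratios in (10) gives

$$|v|\,\partial_1F(y)=\langle v',\nabla F'(\Lambda\tau(y))\rangle+\text{const}.$$

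The left side is not constant, so $v'\ne0$. Choose $\alpha>0$ so that $u=\alpha\Lambda^{-1}v'/|v|$ is a unit vector, and set

$$\Psi(p)=\alpha^{-1}F'(\Lambda p),\qquad \Omega=\alpha^2(\Lambda^\top\Lambda)^{-1},\qquad \ell=(\partial_1F)\circ\tau^{-1}.$$

The equality of the ratios and the equality of the densities for $j=0$ become

$$\partial_u\Psi=\ell+\text{const}, \tag{11}$$

$$\log\det\nabla^2F-\tfrac12|\nabla F|^2-\log\det D\tau=\big(\log\det\nabla^2\Psi-\tfrac12\nabla\Psi^\top\Omega\nabla\Psi\big)\circ\tau+\text{const}. \tag{12}$$

**Reduction to finitely many parameters.** By (11),

$$\Psi(p+tu)=\Psi(p)+\int_0^t\ell(p+su)\,ds+t\cdot\text{const}.$$

Put $q=\nabla\Psi(0)$ and $H=\nabla^2\Psi(0)$. Differentiating in $p$, which requires only that $\Psi$ be $C^2$, shows that the gradient and Hessian of $\Psi$ at $tu$ are

$$q(t)=q+\int_0^t\nabla\ell(su)\,ds,\qquad H(t)=H+\int_0^t\nabla^2\ell(su)\,ds. \tag{13}$$

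Let $\gamma(t)=\tau^{-1}(tu)$. By (12), the function

$$\mathcal E(t)=\big[\log\det\nabla^2F-\tfrac12|\nabla F|^2-\log\det D\tau\big](\gamma(t))-\log\det H(t)+\tfrac12q(t)^\top\Omega q(t) \tag{14}$$

is constant near $0$. Differentiating (11) at $0$ also gives $Hu=F_0e_1$.

The competitor enters (14) only through a point $\theta$ of the semialgebraic set

$$\Theta=\{(E,\Omega,q,H,u):\ \Omega\succ0,\ H\succ0,\ |u|=1,\ Hu=F_0e_1\}.$$

Since $H$ determines $u$,

$$\dim\Theta\le r(n-r)+r(r+1)+r=r(n+2). \tag{15}$$

If $u$ is parallel to $e_1$, then $u=e_1$, because $u^\top F_0e_1=u^\top Hu>0$.

We now take (13) and (14) as definitions for arbitrary $(F,h)$ and $\theta\in\Theta$. The function $\mathcal E$ is $C^{d-2}$. By the chain rule, its Taylor coefficients $\mathcal E_1,\dots,\mathcal E_{d-2}$ depend only on the jet and on $\theta$. They are rational functions whose denominators are powers of $\det H$. To study them, we may take $F$ and $h$ to be polynomials.

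**Two nondegeneracy conditions.** Let

$$\Pi_1=\det\big(\partial_1^2h(0),\dots,\partial_1^{\,n-r+1}h(0)\big),$$

with $\Pi_1=1$ if $r=n$. This is a nonzero polynomial on $\mathcal J$.

Next let $g(t)=\nabla F(te_1)$. Let $\pi_1,\dots,\pi_M$ be the $M=r(r+3)/2$ monomials of degree one or two in $r$ variables, and put

$$\Pi_2=\det\Big(\tfrac{d^i}{dt^i}\,\pi_j(g(t))\big|_{t=0}\Big)_{i,j=1}^M.$$

This is a polynomial on $\mathcal J$, since $M+1\le d$. If $\Pi_2\ne0$, then every polynomial of degree at most two that is constant along $g$ is constant.

To see that $\Pi_2$ is not identically zero, consider the curve $(t,t^3,\dots,t^{3^{r-1}})$ at $t=1$. The monomials restrict to distinct positive powers of $t$, so the corresponding determinant is a nonzero multiple of a Vandermonde determinant. Its nonvanishing is preserved by invertible affine maps of $\mathbb R^r$. After shifting $t$ and applying such a map, the curve has the prescribed value $\nabla F(0)$ and velocity $F_0e_1\ne0$ at $t=0$. Let $\tilde g$ consist of its Taylor terms of orders $2,\dots,M$. Adding $\int_0^{y_1}\tilde g_1(s)\,ds+\sum_{i\ge2}y_i\tilde g_i(y_1)$ to the fixed quadratic part of $F$ gives a jet with $\Pi_2\neq0$.

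**The coefficients impose independent conditions.** Let

$$\Theta_0=\{\theta\in\Theta:\ u=e_1,\ E=0,\ H=F_0\}.$$

*Claim.* For each fixed $\theta\notin\Theta_0$, the map $(\mathcal E_1,\dots,\mathcal E_{d-2}):\mathcal J\to\mathbb R^{d-2}$ has rank at least $r(n+2)+1$ at every jet with $\Pi_1\ne0$.

We write a dot for a first variation. For each integer $i\ge n-r+1$, we construct a variation with $\dot F=O(|y|^3)$ and $\dot h=O(|y|^2)$ such that $\dot{\mathcal E}$ vanishes to order exactly $i$ at $t=0$. The Taylor coefficients of such a variation form a tangent vector to $\mathcal J$. The variations with $i\le d-2$ then give a nonsingular triangular minor of size

$$d-2-(n-r)=r(n+2)+1,$$

which proves the claim. Below, the subscript $\perp$ selects rows $2,\dots,r$. There are four cases.

*Case 1: $u$ is not parallel to $e_1$.* For a nonzero $\nu\perp u$ and $k\ge0$, take

$$\dot h=0,\qquad \dot F(y)=\langle\nu,\tau(y)\rangle^3\langle u,\tau(y)\rangle^k. \tag{16}$$

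The gradient and Hessian of $\dot F$ vanish on $\gamma$, so the bracket in (14) does not vary. With $\omega=\langle\nu,\partial_1\tau\rangle\circ\tau^{-1}$, we have

$$\dot\ell(p)=3\langle\nu,p\rangle^2\langle u,p\rangle^k\omega(p)+\langle\nu,p\rangle^3\cdot(\text{a smooth function}).$$

Thus $\nabla\dot\ell(tu)=0$ and $\nabla^2\dot\ell(tu)=6t^k\omega(tu)\nu\nu^\top$. It follows that

$$\dot{\mathcal E}(t)=-6\,\nu^\top H(t)^{-1}\nu\int_0^ts^k\omega(su)\,ds. \tag{17}$$

This formula holds for every $u$. In the present case, we can choose $\nu\perp u$ with $\omega(0)=\nu_1\ne0$. The order is then exactly $k+1$.

*Case 2: $u=e_1$ and $E_\perp\ne0$.* Since $\Pi_1\ne0$, there is a least $j\in\{2,\dots,n-r+1\}$ with $E_\perp\partial_1^jh(0)\ne0$. We have $\gamma_1(t)=t+O(t^2)$. Using $Dh(0)=0$, we get

$$\gamma_\perp=-E_\perp h(\gamma)=-E_\perp h(\gamma_1e_1)+O(|t|\,|\gamma_\perp|),$$

so $\gamma_\perp=O(|t|^j)$. Consequently,

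$$E_\perp\partial_1h(\gamma(t))=\frac{t^{j-1}}{(j-1)!}E_\perp\partial_1^jh(0)+O(|t|^j).$$

Choose $\nu\perp e_1$ with $\langle\nu,E\partial_1^jh(0)\rangle\ne0$. Then $\omega(tu)=\langle\nu,E\partial_1h(\gamma(t))\rangle$ has order exactly $j-1$. By (17), the variation (16) gives order exactly $k+j$, for every $k\ge0$.

*Case 3: $u=e_1$ and $E=e_1\beta^\top$ with $\beta\ne0$.* Here $\tau$ preserves $y_\perp$, so $\gamma$ lies on the first axis. Since $r\ge2$, we can take

$$\dot F=0,\qquad \dot h=y_1^ky_2^2\,\beta,\qquad k\ge0.$$

Neither $\tau$ nor $D\tau$ varies on the axis, so $\gamma$ and the bracket in (14) do not vary. Varying the identity $\ell\circ\tau=\partial_1F$ gives

$$\dot\ell\circ\tau=-|\beta|^2y_1^ky_2^2\,(\partial_1\ell)\circ\tau.$$

As $\tau_2(y)=y_2$, the gradient of $\dot\ell$ vanishes at $te_1$, and its Hessian there is $-2|\beta|^2\gamma_1(t)^k\,\partial_1\ell(te_1)\,e_2e_2^\top$. Therefore

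$$\dot{\mathcal E}(t)=2|\beta|^2\,e_2^\top H(t)^{-1}e_2\int_0^t\gamma_1(s)^k\,\partial_1\ell(se_1)\,ds.$$

Since $\partial_1\ell(0)=e_1^\top F_0e_1>0$, the order is exactly $k+1$.

*Case 4: $u=e_1$, $E=0$ and $\Delta:=H-F_0\ne0$.* Now $\tau$ is the identity, $\Delta e_1=0$, and (13) reads

$$q(t)=\nabla F(te_1)+q-\nabla F(0),\qquad H(t)=\nabla^2F(te_1)+\Delta. \tag{18}$$

Take $\dot h=0$ and $\dot F=\frac12y_1^k\,y^\top\Delta y$, with $k\ge1$. At $te_1$, its gradient is zero and its Hessian is $t^k\Delta$. Thus

$$\dot{\mathcal E}(t)=t^k\operatorname{tr}\big[\Delta\big(\nabla^2F(te_1)^{-1}-H(t)^{-1}\big)\big].$$

At $t=0$, the trace equals $\operatorname{tr}(\Delta F_0^{-1}\Delta H^{-1})$. This is the squared Frobenius norm of $F_0^{-1/2}\Delta H^{-1/2}$, so it is positive, and the order is exactly $k$. The claim is proved.

**Counting dimensions.** Let $\mathcal Z\subset\mathcal J\times(\Theta\setminus\Theta_0)$ be the semialgebraic set on which $\Pi_1\ne0$ and $\mathcal E_1=\dots=\mathcal E_{d-2}=0$. By the claim and the implicit function theorem, its fiber over each $\theta$ is locally contained in a submanifold of $\mathcal J$ of codimension $r(n+2)+1$. By (15) and (F3), $\dim\mathcal Z<\dim\mathcal J$. Hence some nonzero polynomial $\Pi_3$ vanishes on the projection of $\mathcal Z$ to $\mathcal J$.

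**Conclusion of the proof.** Suppose that $\Pi_1\Pi_2\Pi_3\ne0$ at the true jet. Every competitor makes $\mathcal E$ constant, so its parameter lies in $\Theta_0$. By (18) with $\Delta=0$,

$$2\mathcal E(t)=(g(t)+q-g(0))^\top\Omega\,(g(t)+q-g(0))-|g(t)|^2.$$

Since $\Pi_2\ne0$, this forces $\Omega=I$, that is, $\Lambda^\top\Lambda=\alpha^2I$. Since $E=0$, we have $B'=\Lambda B$, and so $Q'=\alpha^2Q$. Finally, (9) and $H=F_0$ give

$$G'P_{\mathcal T}=B^\top\Lambda^\top\nabla^2F'(0)\Lambda BP_{\mathcal T}=\alpha B^\top HBP_{\mathcal T}=\alpha GP_{\mathcal T}.\qquad∎$$

### A.3 Growth conditions and single clouds

Write $K=A^\top A$. Up to a constant, the objective in (2) is $\frac12|A(x-K^+w)|^2+R(x)$. Comparison with $x=K^+w$ gives

$$\tfrac12|A(X(w)-K^+w)|^2\le R(K^+w)-\inf R.$$

For subquadratic $R$ and every $\varepsilon>0$, there is thus a constant $C_\varepsilon$ with

$$|P_VX(w)-K^+w|\le\varepsilon|w|+C_\varepsilon\qquad(w\in V). \tag{19}$$

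**Proof of Corollary 2.** In (a), $\sigma'^2K'=\alpha^2\sigma^2K$ gives $\beta=\alpha^2\sigma^2/\sigma'^2$. Subtracting the quadratic terms in (3) gives the formula for $R'$.

In (b), insert (19) for both models into $P_VX'(\alpha w+a)=P_VX(w)$, which holds almost everywhere, and let $|w|\to\infty$. This gives $\alpha K'^+=K^+$, so $K'=\alpha K$, and the quadratic terms in (3) cancel. Under both hypotheses, $\beta=\alpha$, so $\sigma'^2=\alpha\sigma^2$, and the last assertion follows. ∎

**Proof of Proposition 3.** Let $B'$ be a factor of $Q'$. Its rows span $V$. Let $\bar x(y)$ minimize $\Phi$ subject to $B'x=y$. Then $\bar x$ is smooth, and $\bar F=\Phi\circ\bar x$ is smooth and strongly convex, so $\nabla\bar F$ is a diffeomorphism of $\mathbb R^r$. Since $X(B'^\top z)=\bar x((\nabla\bar F)^{-1}(z))$, the cloud $\mu_{b_0}$ is the law of $\bar x(Y)$ for a vector $Y$ with a smooth positive density.

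By (F2), there is a smooth convex $F'$ whose gradient is a diffeomorphism taking the law of $Y$ to $\mathcal N(0,I_r)$. In particular, $\nabla^2F'\succ0$. Define

$$\Phi'(x)=F'(B'x)+|x-\bar x(B'x)|^2,\qquad R'(x)=\Phi'(x)-\tfrac12|A'x|^2. \tag{20}$$

The unique minimizer of $\Phi'(x)-\langle z,B'x\rangle$ is $\bar x((\nabla F')^{-1}(z))$. It is continuous in $z$, and it has law $\mu_{b_0}$ when $z\sim\mathcal N(0,I_r)$. At each minimizer, the Hessian is

$$B'^\top\nabla^2F'\,B'+2(I-D\bar x\,B')^\top(I-D\bar x\,B').$$

Both terms are positive semidefinite and their null spaces meet only at zero, so Assumption A1 holds. ∎

**Proof of Proposition 6.** The common cloud is the law of $Y=X(A^\top b_0+\zeta)$ with $\zeta\sim\mathcal N(0,\sigma^2K)$. Let $m_p$ be the $L^p$ norm of a standard normal variable. Then $m_p\to\infty$, and the $L^p$ norm of $|\zeta|$ is at most a constant times $m_p$. By (19), for every $e\in\mathbb R^n$,

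$$\lim_{p\to\infty}\frac{\|\langle e,Y\rangle\|_{L^p}}{m_p}=\big(\sigma^2e^\top K^{-1}e\big)^{1/2}.$$

Hence $\sigma^2K^{-1}=\sigma'^2K'^{-1}$. With $\alpha=\sigma'^2/\sigma^2$, we obtain $K'=\alpha K$ and $Q'=\alpha^2Q$. Lemma 8 applies. ∎

### A.4 Proof of Theorem 4

**The three conditions.** Under (i) or (ii), the manifolds agree. So, for any factor $B'$, the map $\chi=f'^{-1}\circ f$ is a local $C^1$ diffeomorphism of $\mathbb R^r$ that fixes $0$. We show that it is an orthogonal linear map.

By Lemma 7, $C(f(z))=Df(z)Df(z)^\top$. Under (i), the identity $Df=(Df'\circ\chi)D\chi$ and the injectivity of $Df'$ give $D\chi D\chi^\top=I$. Thus $\chi$ and its inverse preserve the lengths of curves. So $\chi$ preserves distances near $0$, and it is orthogonal and linear there.

Under (ii), equating the likelihood ratios gives

$$\langle z_{b_j}-z_{b_0},z\rangle=\langle z'_{b_j'}-z'_{b_0'},\chi(z)\rangle+\text{const},\qquad j=1,\dots,r.$$

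The vectors $z_{b_j}-z_{b_0}$ form a basis, so $\chi^{-1}$ is affine and $\chi$ is linear. Comparing the quadratic parts of the log-densities for $j=0$ shows that $\chi$ is orthogonal.

In both cases, replacing $B'$ by $\chi^\top B'$ gives (iii). Conversely, (iii) gives (i) by the formula for $C$. It gives (ii) by Lemma 7, on choosing $z'_{b_j'}=z_{b_j}$. Lemma 7 also gives $G'Df=B'^\top$, so $B'Df=B'G'^{-1}B'^\top\succ0$, where $G'$ is evaluated at $f(z)$. This proves (7).

**Every element of the cone occurs.** Let $R$ be $C^3$, so that $f$ is $C^2$, and let $B'\in\mathcal K$. The local inverse of $z\mapsto B'f(z)$ has a symmetric positive definite Jacobian. It is therefore $\nabla F'$ for a function with $\nabla^2F'\succ0$. Put $\bar x=f\circ\nabla F'$, so that $B'\bar x(y)=y$, and define $\Phi'$ near $x_*$ by (20).

This function is $C^2$. It has a positive definite Hessian at $x_*$ and satisfies $\nabla\Phi'(f(z))=B'^\top z$. Set it to $+\infty$ outside a small closed ball around $x_*$ on which it is strongly convex. With $A'=B'$, $\Sigma'=I$ and $w_*'=0$, the solver is unique and continuous, and it satisfies (iii).

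**Injective operators.** Here $B$ is invertible, so we can write $B'=BS$. The matrix $B'Df=BSG(x)^{-1}B^\top$ is congruent to $G(x)S$. Hence $B'\in\mathcal K$ exactly when $S$ is self-adjoint and positive for every inner product $G(x)$ with $x$ near $x_*$.

Such an $S$ is diagonalizable. If it is not scalar, one eigenspace and the sum of the others are $G(x)$-orthogonal for all these $x$. The mixed second derivatives of $\Phi$ then vanish, and $\Phi$ splits. Conversely, if $\Phi$ splits, the map $S$ that acts as $1$ on the first summand and as $2$ on the second gives another ray of $\mathcal K$.

**Generic models.** Under the hypotheses of Theorem 1, each $B'\in\mathcal K$ gives a model that reproduces both clouds near $x_*$. Hence $B'^\top B'=\alpha^2B^\top B$, and $B'=\alpha OB$ with $O$ orthogonal. Both $BDf(0)$ and $OBDf(0)$ are symmetric positive definite. Uniqueness of the polar decomposition gives $O=I$. ∎

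### A.5 Proof of Theorem 5

Let $\psi(s)=2s/(1+s^2)$, and write $\psi_1$ for its derivative. By Lemma 7, $A'$ is also injective. In this proof, put

$$g=\nabla\Phi-A^\top b_0,\qquad g'=\nabla\Phi'-A'^\top b_0',\qquad \Omega=Q^{-1},\qquad \Omega'=Q'^{-1},$$

and let $v=\Omega\delta$, $u=\Omega'A'^\top(b_1'-b_0')$ and $\mathcal D=g'^\top\Omega'g'-g^\top\Omega g$. The equality of the two pairs of densities gives, near $x_*$,

$$\langle u,g'\rangle=\langle v,g\rangle+\text{const},\qquad \log\frac{\det\nabla^2\Phi'}{\det\nabla^2\Phi}=\tfrac12\mathcal D+\text{const}. \tag{21}$$

**The function $\mathcal D$ is constant in the direction $u$.** As in (13),

$$g'(x+tu)=g'(x)+\int_0^t\nabla^2\Phi(x+su)\,v\,ds,$$

$$\nabla^2\Phi'(x+tu)=\nabla^2\Phi'(x)+\int_0^t\partial_v\nabla^2\Phi(x+su)\,ds.$$

Here $\nabla^2\Phi=K+\sum_j\lambda_j\psi_1(\langle k_j,x\rangle)k_jk_j^\top$, so both integrals are rational in $t$. By (21), $\mathcal D(x+tu)$ is thus a rational function that is also the logarithm of a rational function. The derivative of a rational function has no nonzero residue, whereas the logarithmic derivative of a nonconstant rational function has one. Hence $\mathcal D(x+tu)$ is constant in $t$. From now on, we extend these rational functions to complex $t$.

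**No filter is orthogonal to $u$.** As $t\to\infty$, we have $g(x+tu)=tKu+O(1)$ and $g'(x+tu)=te(x)+O(1)$, where

$$e(x)=Kv+\sum_{j:\,\langle k_j,u\rangle=0}\lambda_j\langle k_j,v\rangle\,\psi_1(\langle k_j,x\rangle)\,k_j.$$

The coefficient of $t^2$ in $\mathcal D$ vanishes, so the rational function $e(x)^\top\Omega'e(x)$ is constant. If some $j$ occurred in the sum, this function would have a pole of order four along $\langle k_j,x\rangle=\mathrm i$. Indeed, $\langle k_j,v\rangle\ne0$, $k_j^\top\Omega'k_j>0$, and no other filter is parallel to $k_j$. The sum is therefore empty. With $\kappa_j=\langle k_j,v\rangle/\langle k_j,u\rangle$, we obtain

$$g'(x+tu)=q(x)+tKv+\sum_j\kappa_j\lambda_j\,\psi(\langle k_j,x+tu\rangle)\,k_j,$$

where $q(x)$ does not depend on $t$.

**The poles force linear relations.** For $x$ outside finitely many hyperplanes, the poles $t_j^\pm=(\pm\mathrm i-\langle k_j,x\rangle)/\langle k_j,u\rangle$ are all distinct. Put

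$$\Gamma_{jl}=\kappa_j\kappa_l\,k_j^\top\Omega'k_l-k_j^\top\Omega k_l,\qquad p_j(t)=\lambda_j\psi(\langle k_j,x+tu\rangle).$$

Fix $j$, and separate the terms that contain $p_j$:

$$\mathcal D(x+tu)=\Gamma_{jj}\,p_j(t)^2+2p_j(t)\rho_j(t)+(\text{a function regular at }t_j^\pm).$$

Here

$$\rho_j(t)=\kappa_jk_j^\top\Omega'(g'-\kappa_jp_jk_j)-k_j^\top\Omega(g-p_jk_j)=a_j(x)+c_jt+\sum_{l\ne j}\Gamma_{jl}\,p_l(t),$$

with $c_j$ independent of $x$ and $t$. Since $\mathcal D(x+tu)$ has no poles, $\Gamma_{jj}=0$ and $\rho_j(t_j^\pm)=0$.

Let $\tilde x=x-u\langle k_j,x\rangle/\langle k_j,u\rangle\in k_j^\perp$ and $\omega_l=\langle k_l,u\rangle/\langle k_j,u\rangle\ne0$. Subtracting the two equations $\rho_j(t_j^\pm)=0$ gives

$$\frac{2\mathrm i\,c_j}{\langle k_j,u\rangle}+\sum_{l\ne j}\Gamma_{jl}\lambda_l\big[\psi(\langle k_l,\tilde x\rangle+\mathrm i\omega_l)-\psi(\langle k_l,\tilde x\rangle-\mathrm i\omega_l)\big]=0. \tag{22}$$

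This holds on a nonempty open subset of $k_j^\perp$, and hence as an identity of rational functions on its complexification. Each bracket is nonzero, because a nonconstant rational function is not periodic. As a function of $\langle k_l,\tilde x\rangle$, it vanishes at infinity, so it has a pole. Since any three filters are independent, the forms $\langle k_l,\cdot\rangle$ with $l\ne j$ are nonzero and pairwise nonproportional on $k_j^\perp$. The poles of different brackets therefore cannot cancel.

It follows that every $\Gamma_{jl}$ vanishes. Then (22) gives $c_j=0$, and $\rho_j(t_j^+)=0$ gives $a_j(x)=0$. Evaluating $\rho_j$ at $t=0$, we find

$$\kappa_j\,k_j^\top\Omega'g'(x)=k_j^\top\Omega g(x). \tag{23}$$

By continuity, this holds for all $x$ near $x_*$.

**Conclusion of the proof.** The filters and $\delta$ span $\mathbb R^n$. So (23) and the first identity in (21) express $g$ as an affine function of $g'$. Both maps are local diffeomorphisms, so $g'=Lg+\text{const}$ with $L$ invertible. The ratio of determinants in (21) is then constant, and the quadratic part of $\mathcal D$ as a function of $g$ gives $Q'=LQL^\top$.

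The matrix

$$\nabla^2\Phi'=LK+\sum_j\lambda_j\psi_1(\langle k_j,x\rangle)\,Lk_jk_j^\top$$

is symmetric. The functions $1$ and $\psi_1(\langle k_j,x\rangle)$ are linearly independent, since the latter have distinct polar hyperplanes. So each $Lk_jk_j^\top$ is symmetric, and each $k_j$ is an eigenvector of $L$. Eigenspaces for different eigenvalues are independent, so connectedness forces a common eigenvalue $\alpha$. It is positive, because $L=G'G^{-1}$ is a product of positive definite matrices.

Hence $\nabla^2(\Phi'-\alpha R)=LK$ is constant, which proves the first assertion. If the filters span $\mathbb R^n$, then $L=\alpha I$. This gives (4), and Lemma 8 gives conclusion (b). ∎
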